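# Which Way Does an Instantaneous Effect Point? Edge Reversal in Sampled Systems with History-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous edges in temporal causal models are commonly read as summaries of causal influence that takes place between two observations. The Rhino model combines such edges with history-dependent noise, and it is identifiable when correctly specified. However, identifiability does not say which edges are selected when the data really are samples of a faster system. In this paper, we answer this question for diffusions with independent driving noises, at the population level and with unrestricted mechanisms and noise densities. In acyclic networks coupled only through volatility, the true edges gain exactly zero likelihood at every sampling interval, while a reversed edge gains a positive amount. For general diffusions and short intervals, we compute the leading term of the loss of every instantaneous graph. If the volatility graph is acyclic, every optimum reverses all of its edges, and the lagged graph inherits the reversed edges. Without volatility coupling, an explicit third-order formula decides the orientation. With equal constant noise levels, additive non-linear coupling is oriented correctly, while non-linear diffusive coupling is reversed, with a loss ratio of four.

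## 1 Introduction

Many systems in finance, biology and climate science evolve continuously but are recorded at discrete times. Influence that occurs within one sampling interval then appears as dependence between simultaneous observations. This is a standard reason for adding instantaneous edges to a temporal causal model (Granger, 1988; Hyvärinen et al., 2010).

Rhino (Gong et al., 2022) adopts this motivation and adds a second one: past values may change the distribution of the noise, as when news about a company changes the volatility of a stock. The two features enter the model differently. Lagged parents may alter the whole noise law, whereas instantaneous parents may only shift it. This asymmetry is what makes the instantaneous graph identifiable.

Yet the two motivations interact. If one variable drives the volatility of another, it also does so *within* a sampling interval, and a shift cannot express this. It is therefore natural to ask: **when instantaneous dependence arises from sampling, which way do Rhino's instantaneous edges point?**

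We show that they often point backwards, for a simple reason. Suppose that an increase of $X^1$ raises the volatility of $X^2$. An upward move of $X^1$ makes the move of $X^2$ more dispersed, which the model cannot use. A large move of $X^2$ suggests that $X^1$ went up, which is a shift that the model can use. Our contributions are:

- We prove that in acyclic volatility networks, at every sampling interval and coupling strength, each optimal graph has an edge from a descendant to an ancestor (Theorem 1).
- We derive the short-interval loss of every instantaneous graph for a general diffusion with diagonal noise. Optimal graphs reverse an acyclic volatility graph entirely, and the error spreads to the lagged graph (Theorem 2).
- We give an explicit orientation criterion for systems coupled only through the drift (Theorem 3).
- The last two results rest on a sharp cumulant formula for the distance from a nearly Gaussian law to the nonparametric additive noise model of any DAG (Theorem 4).

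## 2 Background

**Rhino.** Write $x\in\mathbb R^D$ for the previous observation and $Y$ for the current one. With lag one and instantaneous directed acyclic graph (DAG) $G$, Rhino postulates
$$Y_i=f_i(x,Y_{\mathrm{Pa}(i)})+g_i(x,N_i),$$
with independent noises $N_i$. Its transition densities have the form
$$Q(y\mid x)=\prod_{i=1}^D q_i\big(y_i-f_i(x,y_{\mathrm{Pa}(i)})\mid x\big).\tag{1}$$
A lagged graph $G_1$ specifies which coordinates of $x$ may enter $f_i$ and $q_i$.

**Diffusions and their graphs.** The underlying system is
$$dX^i_s=b_i(X_s)\,ds+\sigma_i(X_s)\,dW^i_s,\qquad i=1,\dots,D,\tag{2}$$
with independent Brownian motions $W^i$. For $j\ne i$, the *volatility graph* $V$ contains $j\to i$ if $\partial_j\sigma_i\not\equiv0$. The *drift graph* $B$ contains $j\to i$ if $\partial_jb_i\not\equiv0$. Their union is the causal graph (Hansen & Sokol, 2014). We write $V^\top$ and $B^\top$ for the graphs with all edges reversed.

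Wang et al. (2024) use (2) as the continuous-time counterpart of Rhino, since its Euler scheme has the form (1) with $G$ empty. We study the exact transition law.

**Cumulants.** For a multi-index $\alpha$, let $\kappa_\alpha(F)$ be the corresponding joint cumulant of a random vector $F$. We call $\alpha$ *mixed* if at least two of its entries are non-zero. For example, $\kappa_{e_j+2e_i}$ is the coskewness of $(F_j,F_i,F_i)$.

## 3 Rhino on a Sampled System

### 3.1 Assumptions

The following assumptions hold throughout.

**Assumption 1 (Regular coefficients).** The functions $b_i,\sigma_i$ are smooth, and their derivatives of each positive order are bounded. Each $\sigma_i$ lies between two positive constants.

**Assumption 2 (History distribution).** The previous observation $X_0$ has a law $\mu$ that does not depend on the sampling interval. This law has a positive density and finite moments of all orders.

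The main example is a stationary law with these properties.

### 3.2 Population objective

Rhino's variational objective consists of a log-likelihood, which grows with the sample size, and bounded prior and entropy terms over DAGs. We study the likelihood term with infinite data and unlimited model capacity. Let $p_\Delta(\cdot\mid x)$ be the density of $Y=X_\Delta$ given $X_0=x$. Define
$$L_\Delta(G)=\inf_Q\int \mathrm{KL}\big(p_\Delta(\cdot\mid x)\,\Vert\,Q(\cdot\mid x)\big)\,\mu(dx),\tag{3}$$
where the infimum is over all measurable $f_i$ and all conditional densities $q_i$ in (1). Equivalently, (3) minimises the mutual information between the residuals given the past, so our results also apply to that independence score.

We write $L_\Delta(G,G_1)\ge L_\Delta(G)$ for the loss when the lagged graph is restricted to $G_1$. A graph $G$, or a pair $(G,G_1)$, is *optimal* if it minimises the loss.

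## 4 Theoretical Considerations

### 4.1 Reversal at every sampling interval

**Theorem 1 (Volatility networks).** Let $b_i(x)=-\lambda_ix_i$ with $\lambda_i>0$, and let $\sigma_i$ not depend on $x_i$. Suppose that $V$ is acyclic and has at least one edge. Then for every $\Delta>0$:

1. If no parent of $i$ in $G$ is a descendant of $i$ in $V$, deleting all edges into $i$ leaves $L_\Delta(G)$ unchanged. In particular, $L_\Delta(V)=L_\Delta(\emptyset)$.
2. For some edge $j\to i$ of $V$, we have $L_\Delta(\{i\to j\})<L_\Delta(\emptyset)$.

Hence every optimal graph has an edge from a descendant to one of its ancestors. For $D=2$, the unique optimal graph is $V^\top$.

*Sketch of proof.* Given its non-descendants, each variable is a Gaussian scale mixture with a fixed centre. A rearrangement argument shows that shifting such laws cannot improve the likelihood, whatever noise density is used. Conversely, regressing a cause on the squared innovation of its effect gives a strict improvement. See Appendix A.

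### 4.2 General diffusions

For $j\neq i$, define
$$a_{ji}=\sigma_j\,\partial_j\log\sigma_i,\qquad w_{ji}=\tfrac14\,\mathbb E_\mu[a_{ji}^2].$$
Thus $w_{ji}>0$ exactly when $j\to i$ is in $V$.

**Theorem 2 (Reversal of the volatility graph).** For every DAG $G$, as $\Delta\to0$,
$$L_\Delta(G)=\Delta\sum_{i\ne j:\ i\to j\,\notin\,G}w_{ji}+o(\Delta).\tag{4}$$
Suppose also that $V$ is acyclic and $\Delta$ is small enough. Then, for each edge $j\to i$ of $V$, every optimal pair $(G,G_1)$ contains $i\to j$ both as an instantaneous edge and as a lagged edge.

The drift does not appear in (4). A volatility edge is therefore reversed even when a strong drift edge points the same way as it does. If $V$ has cycles, (4) shows that optimal graphs contain a maximum-weight acyclic subgraph of $V^\top$.

Faster sampling does not remove the problem. A stationary record of duration $T$ contains $T/\Delta$ transitions, so the expected log-likelihood gain of a reversed edge tends to $Tw_{ji}>0$. Suppose that each edge is penalised by $\lambda$, where $0<\lambda<Tw_{ji}$ for all edges of an acyclic $V$. Then for small $\Delta$, the unique minimiser of $(T/\Delta)L_\Delta(G)+\lambda|G|$ is $V^\top$.

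The lagged error is caused by allowing instantaneous effects. If $i$ is not an ancestor of $j$ in the causal graph, the law of $Y_j$ given $x$ does not depend on $x_i$. The lagged edge $i\to j$ then has no value when $G$ is empty.

### 4.3 Coupling through the drift

It remains to treat $V=\emptyset$. Here $\sigma_i=\sigma_i(x_i)$, so the noise may still depend on a variable's own past. Put $\ell_i=\sigma_i'/\sigma_i$ and
$$\rho_{ij}=\frac{\sigma_i^2\partial_ib_j+\sigma_j^2\partial_jb_i}{2\sigma_i\sigma_j},\qquad
c_{ji}=\sigma_j\big(2\partial_{ij}b_i+\ell_i\partial_jb_i\big)+\frac{\sigma_i^2}{\sigma_j}\big(\partial_{ii}b_j+4\ell_i\partial_ib_j\big).$$

**Theorem 3 (Orientation of drift edges).** Let $V=\emptyset$. For every DAG $G$,
$$L_\Delta(G)=\frac{\Delta^2}{2}\sum_{\{i,j\}\text{ non-adjacent in }G}\mathbb E_\mu[\rho_{ij}^2]+o(\Delta^2).\tag{5}$$
For every complete DAG $G$,
$$L_\Delta(G)=\frac{\Delta^3}{36}\sum_{j\to i\,\in\,G}\mathbb E_\mu[c_{ji}^2]+o(\Delta^3).\tag{6}$$

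**Corollary 3.1.** Let $V=\emptyset$ and let $B$ be acyclic. For an edge $j\to i$ of $B$, set
$$C^{\rm causal}=\mathbb E_\mu\big[\sigma_j^2(2\partial_{ij}b_i+\ell_i\partial_jb_i)^2\big],\qquad C^{\rm reversed}=\mathbb E_\mu\big[\sigma_j^4\sigma_i^{-2}(\partial_{jj}b_i+4\ell_j\partial_jb_i)^2\big].$$
If $C^{\rm causal}<C^{\rm reversed}$ on every edge, then every optimal graph contains $B$ for small $\Delta$. If the opposite strict inequality holds on every edge, then every optimal graph contains $B^\top$ for small $\Delta$.

*Sketch of proof of Theorems 2 and 3.* The full argument is in Appendices B and C.

**Determine what a graph can fit.** The standardised increment is close to a standard Gaussian. Say that $G$ *absorbs* a mixed index $\alpha$ if some node $i$ has $\alpha_i=1$ and all other nodes in the support of $\alpha$ are parents of $i$. Polynomial shifts remove the leading terms of the absorbed cumulants.

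**Show that nothing else can be fitted.** For each unabsorbed index, we construct a test function whose expectation is of second order throughout the model. No regularity of $f_i$ or $q_i$ is needed. The leading loss is therefore $\frac12\sum\kappa_\alpha^2/\alpha!$, summed over unabsorbed indices.

**Compute the cumulants.** A recursion from the backward equation gives the coskewness of $(j,i,i)$. It is $\sqrt\Delta\,a_{ji}$ to leading order in general, and $\Delta^{3/2}c_{ji}/3$ when $V=\emptyset$. Only the edge $i\to j$ absorbs it.

### 4.4 Relation to identifiability and to other models

These results do not contradict the theorems of Gong et al. (2022), which assume correct specification. The reversed fit does, however, have the form that their identifiability theorem asks for. The mechanism $f_j$ that attains (4) contains the term
$$\frac{\sigma_ja_{ji}}{2\sigma_i^2}(x)\,(Y_i-x_i)^2 .$$
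It is smooth, non-linear and non-invertible, and its coefficient does not vanish as $\Delta\to0$.

The first-order bias comes from excluding instantaneous parents from the noise. Let $L^{\rm ls}_\Delta$ be the loss (3) for the larger location-scale model $Y_i=f_i(x,Y_{\mathrm{Pa}(i)})+\tau_i(x,Y_{\mathrm{Pa}(i)})\,g_i(x,N_i)$ with $\tau_i>0$.

**Proposition 1.** If the endpoints of every edge of $V$ are adjacent in $G$, in either orientation, then $L^{\rm ls}_\Delta(G)=O(\Delta^2)$.

This enlargement removes the first-order preference for the wrong direction, but it does not create one for the right direction.

## 5 Related Work

The closest work falls into three categories. The first concerns sampling and aggregation. It is classical that these operations create instantaneous dependence (Granger, 1988; Breitung & Swanson, 2002). The correlation $\Delta\rho_{ij}$ behind (5) is the familiar one from linear systems. Gong et al. (2017) show that strongly aggregated linear systems retain their causal coefficients. Fan et al. (2024) ask whether a non-linear additive noise model survives aggregation, and give a restrictive necessary and sufficient condition. These results concern whether a model still holds. We determine which graph is selected when it need not hold, in any dimension and with exact constants. To our knowledge, this has not been done for non-linear sampled systems.

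The second category concerns misspecified scores. Schultheiss & Bühlmann (2023) prove that Gaussian scoring with flexible regression can prefer wrong orders. Sun & Schulte (2023) study related failures for location-scale models. Those failures involve a wrongly chosen noise density, whereas ours persist after optimising over all history-dependent densities. It is known that heteroscedasticity can mislead additive noise methods, and this motivates location-scale models (Immer et al., 2023). Jakobsen et al. (2022) bound an entropy score gap when one conditional mean vanishes by symmetry. Theorem 1 uses a similar symmetry, but in the causal direction and against all shift functions.

The third category supplies our tools. Approximating mutual information by squared cross-cumulants is a standard idea in independent component analysis (Comon, 1994). Hyvärinen & Smith (2013) use cumulant approximations to orient linear models. Theorem 4 is a rigorous counterpart for non-linear DAG models, guided by the tangent spaces of semiparametric theory (Bickel et al., 1993). The density expansion is due to Watanabe (1987).

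## 6 Examples

Let $dX^1=-X^1ds+dW^1$, so that the only causal edge in each row below is $1\to2$. The function $\sigma$ is non-constant and satisfies Assumption 1. The entries are the leading terms in (4) and (6), with expectations under $\mu$.

| $b_2$ | $\sigma_2$ | Loss of $1\to2$ | Loss of $2\to1$ | Selected edge |
|---|---|---|---|---|
| $-x_2$ | $\sigma(x_1)$ | $\frac{\Delta}{4}\mathbb E(\sigma'/\sigma)^2$ | $o(\Delta)$ | reversed, for all $\Delta$ |
| $-x_2+\sin x_1$ | $1$ | $o(\Delta^3)$ | $\frac{\Delta^3}{36}\mathbb E\sin^2x_1$ | correct |
| $-x_2+\sin(x_1-x_2)$ | $1$ | $\frac{\Delta^3}{9}\mathbb E\sin^2(x_1-x_2)$ | $\frac{\Delta^3}{36}\mathbb E\sin^2(x_1-x_2)$ | reversed |
| $x_1-x_2$ | $\sigma(x_2)$ | $\frac{\Delta^3}{36}\mathbb E(\sigma'/\sigma)^2$ | $o(\Delta^3)$ | reversed |

The second and third rows extend to acyclic networks with constant noise levels.

**Additive coupling.** Let $b_i=h_i(x_i)+\psi_i(x_{\mathrm{Pa}_B(i)})$, with $\partial_{jj}\psi_i\not\equiv0$ for each parent $j$. Then $C^{\rm causal}=0<C^{\rm reversed}$, and all edges are oriented correctly.

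**Diffusive coupling.** Let $b_i=h_i(x_i)+\sum_{j\in\mathrm{Pa}_B(i)}\psi_{ji}(x_j-x_i)$, with non-linear $\psi_{ji}$. Then $\partial_{ij}b_i=-\partial_{jj}b_i$, so
$$C^{\rm causal}/C^{\rm reversed}=4\sigma_i^2/\sigma_j^2 .$$
This ratio depends on neither the coupling function nor $\mu$. With equal noise levels, all edges are reversed.

The last row shows that history-dependent noise can cause reversal even when it depends only on the effect's own past.

## 7 Conclusion

We determined how Rhino's population likelihood orients instantaneous dependence created by sampling a diffusion. It reverses volatility edges, and it orients drift edges according to explicit derivatives of the coefficients. An instantaneous edge should therefore not be read as the direction of a fast mechanism without further assumptions on that mechanism. Our results concern point sampling and global optima with unlimited capacity, and Theorems 2 and 3 require short intervals. Finite-sample training and window-averaged observations remain open.

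## 8 Reproducibility Statement

Appendix A proves Theorem 1, Appendix B proves the cumulant formula, and Appendix C proves the remaining statements. The facts we use from Malliavin calculus are stated in Appendix B.1. The table in Section 6 is obtained by substitution into our formulas; no numerical experiments were run.

## A Reversal at Every Sampling Interval

We prove Theorem 1. Fix $x$ and put
$$E_i=Y_i-e^{-\lambda_i\Delta}x_i=\int_0^\Delta e^{-\lambda_i(\Delta-s)}\sigma_i(X_s)\,dW^i_s .$$
The paths of the non-descendants of $i$ in $V$ (excluding $i$) are independent of $W^i$, and they determine $\sigma_i(X_s)$. Given these paths, $E_i$ is a centred Gaussian whose variance lies between two positive constants.

Conditioning successively in reverse topological order shows that $p_\Delta(\cdot\mid x)$ is bounded, uniformly in $x$. Its variances are also uniformly bounded. Hence all its marginals have finite entropy, and $L_\Delta(\emptyset)<\infty$.

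**Causal edges gain nothing.** Let $U=Y_{\mathrm{Pa}(i)}$ consist of non-descendants of $i$. Given $U$, the density of $E_i$ is symmetric and decreasing on $[0,\infty)$. Among sets of a given Lebesgue measure, the centred interval therefore has the largest conditional probability.

Let $q$ be a density and $q^*$ its symmetric decreasing rearrangement. For any measurable $f$ and any $t>0$, it follows that
$$\mathbb P\big(q(E_i-f(U))>t\big)\le\mathbb P\big(q^*(E_i)>t\big).$$
Let $p_i$ be the density of $E_i$. Stochastic domination and Gibbs' inequality give
$$\mathbb E\log q(E_i-f(U))\le\mathbb E\log q^*(E_i)\le\mathbb E\log p_i(E_i).$$
So replacing the $i$-th factor of (1) by the marginal density of $Y_i$ given $x$ cannot increase the loss. Deleting edges cannot decrease the loss either. This proves part 1.

**A reversed edge gains strictly.** Let $i$ be the first non-root in a topological order of $V$, and let $j$ be a parent of $i$. All parents of $i$ are roots, and the roots are independent Ornstein–Uhlenbeck processes. Let $P_s$ be their joint semigroup and $\gamma$ its invariant Gaussian law.

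Put $u=\partial_j(\sigma_i^2)\not\equiv0$. Conditioning on the root paths and applying Gaussian integration by parts gives
$$c(x):=\mathrm{Cov}_x(Y_j,E_i^2)=\int_0^\Delta\omega(s)\,P_su(x)\,ds,\qquad \omega(s)=e^{-2\lambda_i(\Delta-s)}\mathrm{Cov}_x(X^j_\Delta,X^j_s).$$
For $s>0$, the weight $\omega(s)$ is positive and does not depend on $x$. The operators $P_s$ are self-adjoint and injective on $L^2(\gamma)$, so
$$\langle u,c\rangle_\gamma=\int_0^\Delta\omega(s)\,\Vert P_{s/2}u\Vert_\gamma^2\,ds>0 .$$
Since $c$ is continuous, it is non-zero on a set of positive $\mu$-measure.

The best fit for the empty graph is the product of the marginals, and its $j$-th factor is Gaussian. Replace that factor by the Gaussian linear regression of $Y_j$ on $E_i^2$. This is allowed under the edge $i\to j$. It lowers the loss by
$$-\tfrac12\,\mathbb E_\mu\log\big(1-\mathrm{Corr}_x(Y_j,E_i^2)^2\big)>0,$$
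which proves part 2. By part 1, a graph with no edge from a descendant to an ancestor has loss $L_\Delta(\emptyset)$, so it is not optimal. ∎

## B Distance to an Additive Noise Model

Let $\mathcal M(G)$ be the set of densities $\prod_iq_i(z_i-f_i(z_{\mathrm{Pa}(i)}))$. Let $\phi$ denote the standard Gaussian density in the relevant dimension. Unmarked norms and inner products are in $L^2(\phi)$. The Hermite polynomials $H_\alpha$ are orthogonal and satisfy
$$\Vert H_\alpha\Vert^2=\alpha!,\qquad \int e^{\theta\cdot z}H_\alpha(z)\phi(z)\,dz=\theta^\alpha e^{|\theta|^2/2}.\tag{7}$$
We write $C_x$ for any bound of the form $C(1+|x|)^N$.

The proof has three parts: a density expansion, a constraint satisfied by all of $\mathcal M(G)$, and matching bounds on the loss.

### B.1 Regular families

Let $\mathbb D^\infty$ be the space of smooth Wiener functionals, and let $\Gamma(F)$ be the Malliavin matrix of $F$. Consider $\mathbb R^D$-valued functionals $F_\epsilon$, for $\epsilon\in[0,1]$, that depend measurably on $x$. We call the family *regular* if:

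1. The map $\epsilon\mapsto F_\epsilon$ is smooth into $\mathbb D^\infty$, and $F_0=W_1$.
2. Each $\partial_\epsilon^kF_\epsilon|_{\epsilon=0}$ lies in a finite sum of Wiener chaoses, of order independent of $x$.
3. Each Sobolev norm of each $\partial_\epsilon^kF_\epsilon$, and each moment of $1/\det\Gamma(F_\epsilon)$, is at most $C_x$, uniformly in $\epsilon$.

We use two standard facts.

**The standardised increment is regular** (Watanabe, 1987; Nualart, 2006, Sections 2.2–2.3). Let $\Sigma=\mathrm{diag}(\sigma_i)$, and let $dX^\epsilon=\epsilon^2b(X^\epsilon)ds+\epsilon\Sigma(X^\epsilon)dW$ with $X^\epsilon_0=x$. Then $X_1^\epsilon$ has the law of $X_\Delta$ for $\Delta=\epsilon^2$, and
$$Z_\epsilon=\Sigma(x)^{-1}(X^\epsilon_1-x)/\epsilon$$
is regular.

The dependence on $x$ is seen as follows. All $\epsilon$-derivatives and Malliavin derivatives of $X^\epsilon$ solve linear equations with bounded coefficients. Their forcing terms are polynomially bounded in $X^\epsilon$ and lower derivatives, so Gronwall's lemma gives bounds $C_x$. Moreover, $\Sigma(x)\Gamma(Z_\epsilon)\Sigma(x)=\int_0^1J_s\Sigma(X_s^\epsilon)^2J_s^\top ds$, where $J_s$ is the Jacobian of the flow from time $s$ to time $1$. The moments of $J_s^{\pm1}$ are bounded uniformly in $x$ and $\epsilon$.

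**Integration by parts** (Nualart, 2006, Propositions 2.1.4–2.1.5). Let $F$ and $S$ be in $\mathbb D^\infty$, and let $1/\det\Gamma(F)$ have all moments. For every multi-index $\beta$, every $m$ and every $g\in C_c^\infty$,
$$|\mathbb E[\partial^\beta g(F)\,S]|\le C\int|g(z)|(1+|z|)^{-m}dz .$$
The constant is polynomially bounded in finitely many of those moments and of the Sobolev norms of $F$ and $S$.

**Lemma 1 (Watanabe's expansion).** The density $p$ of a regular family satisfies, for all $n$ and $m$,
$$\Big|p(z)-\phi(z)\sum_{k<n}\epsilon^ks_k(z)\Big|\le C_x\,\epsilon^n(1+|z|)^{-m}.\tag{8}$$
Here $s_0=1$, and each $s_k$ is a polynomial with coefficients bounded by $C_x$ and degree bounded independently of $x$.

*Proof.* Expand $\mathbb Eg(F_\epsilon)$ by Taylor's formula in $\epsilon$. Each derivative is a finite sum of terms $\mathbb E[\partial^\beta g(F_\epsilon)S]$, where $S$ is a product of $\epsilon$-derivatives of $F_\epsilon$. At $\epsilon=0$, the variable $\mathbb E[S\mid W_1]$ is a polynomial in $W_1$. Gaussian integration by parts then gives the terms $\int g\,s_k\phi$. The second fact above bounds the remainder, and (8) follows because $g$ is arbitrary. ∎

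### B.2 A constraint on the whole model

**Lemma 2.** Let $\nu=\prod_j\nu_j$ be a product density with $\nu_j([-1,1])\ge\frac12$. Let $\alpha$ be mixed and not absorbed by $G$. Put $\psi(z)=\prod_{j:\alpha_j>0}\chi_j(z_j)$, where
$$\Vert\chi_j\Vert_{C^2}\le K,\qquad\int\chi_j\nu_j=0,\qquad\int\chi_j'\nu_j=0\ \text{ if }\alpha_j\ge2 .$$
Then every $Q\in\mathcal M(G)$ satisfies $|\mathbb E_Q\psi|\le Ch^2$, where $h=\Vert\sqrt Q-\sqrt\nu\Vert_{L^2(dz)}$ and $C$ depends only on $K$ and $D$.

*Proof.* Label the nodes in a topological order of $G$. Let $i$ be the last node in the support of $\alpha$, and put $u=z_{<i}$. Write $\psi=\psi_-(u)\chi_i(z_i)$ and define
$$k_u=q_i(\cdot-f_i(u)),\qquad d(u)=\Vert k_u-\nu_i\Vert_1,\qquad m(u)=\int\chi_ik_u .$$
Then $|m|\le Kd$ and $\mathbb E_Q\psi=\mathbb E_Q[\psi_-m]$.

Marginalisation does not increase Hellinger distance. By the triangle inequality, both $\sqrt{\nu_{<i}}(\sqrt{k_u}-\sqrt{\nu_i})$ and $\sqrt{Q_{<i}}(\sqrt{k_u}-\sqrt{\nu_i})$ therefore have $L^2(dz)$ norm at most $2h$. Since $d(u)\le2\Vert\sqrt{k_u}-\sqrt{\nu_i}\Vert_{L^2(dz)}$, both $\mathbb E_\nu d^2$ and $\mathbb E_Qd^2$ are at most $16h^2$. By Cauchy–Schwarz,
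$$|\mathbb E_Q[\psi_-m]-\mathbb E_\nu[\psi_-m]|\le\Vert\psi_-\Vert_\infty\,h\,\big(\Vert m\Vert_{L^2(Q)}+\Vert m\Vert_{L^2(\nu)}\big)\le Ch^2 .$$
It remains to bound $\mathbb E_\nu[\psi_-m]$. As $\alpha$ is not absorbed, one of two cases holds.

**Some other node $j$ in the support is not a parent of $i$.** Then $m$ does not depend on $z_j$. Integrating over $z_j$ gives $\mathbb E_\nu[\psi_-m]=0$.

**The entry $\alpha_i$ is at least two.** Choose $u_0$ with $d(u_0)\le4h$. By moving a constant from $f_i$ into $q_i$, we may assume that $f_i(u_0)=0$. Then $\Vert q_i-\nu_i\Vert_1\le4h$. Write $f=f_i(u)$ and $\bar f=\min(1,|f|)$. The function $\arctan$ is increasing, with derivative at least $1/5$ on $[-2,2]$. Hence
$$\frac{\bar f}{10}\le\Big|\int\big(\arctan(v+f)-\arctan v\big)\nu_i(v)\,dv\Big|\le\frac\pi2\Vert\nu_i(\cdot-f)-\nu_i\Vert_1\le\frac\pi2\big(d(u)+4h\big).$$
Thus $\mathbb E_\nu\bar f^2\le Ch^2$. Now decompose
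$$m(u)=\int\chi_i(\cdot+f)\,\nu_i+\int\chi_i\,(q_i-\nu_i)+\int\big(\chi_i(\cdot+f)-\chi_i\big)(q_i-\nu_i).$$
The first term is at most $K\bar f^2$ in absolute value, by Taylor's formula and the two conditions on $\chi_i$. The second is constant in $u$, so it contributes nothing because $\mathbb E_\nu\psi_-=0$. The third is at most $8K\bar fh$ in absolute value. Therefore $|\mathbb E_\nu[\psi_-m]|\le Ch^2$. ∎

### B.3 The cumulant formula

**Theorem 4.** Let $F_\epsilon$ be regular, with density $p$, and let $r\ge1$ be an integer. Suppose that for every $x$ and every mixed $\alpha$,
$$\kappa_\alpha(F_\epsilon)=\epsilon^rk_\alpha(x)+o(\epsilon^r).$$
Then only finitely many $k_\alpha$ are non-zero, and
$$\inf\int\mathrm{KL}(p\,\Vert\,Q_x)\,\mu(dx)=\frac{\epsilon^{2r}}2\sum_{\alpha\text{ mixed, not absorbed by }G}\frac{\mathbb E_\mu[k_\alpha^2]}{\alpha!}+o(\epsilon^{2r}).$$
The infimum is over measurable families $Q_x\in\mathcal M(G)$.

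*Proof.* Put $\eta=\epsilon^r$ and $n=3r+2$. Let $p_i$ be the marginals of $p$, and define
$$\nu=\prod_i\nu_i,\qquad\nu_i=(1-\epsilon^n)p_i+\epsilon^n\phi,\qquad s=\sum_{\alpha\text{ mixed}}\frac{k_\alpha}{\alpha!}H_\alpha .$$
Split $s=s^\parallel+s^\perp$ into its absorbed and unabsorbed terms. The claimed leading term is $\frac12\eta^2\,\mathbb E_\mu\Vert s^\perp\Vert^2$.

**Step 1: Compare $p$ with $\nu$.** Integrating and multiplying (8) shows that $\nu$ has an expansion of the same form to order $n$. So $p-\nu$ has one too, with polynomial coefficients $t_k$.

Let $M_i$ be the formal moment generating series of $p_i$. The corresponding series of $p-\prod_ip_i$ is
$$\prod_iM_i(\theta_i)\Big(\exp\sum_{\alpha\text{ mixed}}\frac{\kappa_\alpha\theta^\alpha}{\alpha!}-1\Big)=\eta\,e^{|\theta|^2/2}\sum_{\alpha\text{ mixed}}\frac{k_\alpha\theta^\alpha}{\alpha!}+o(\eta),$$
coefficient by coefficient. A polynomial $t_k$ is determined by the moments of $t_k\phi$. By (7), $t_k=0$ for $k<r$, and $t_r=s$. In particular, $s$ is a polynomial of bounded degree with coefficients bounded by $C_x$, and
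$$\Vert p-\nu-\eta s\phi\Vert_1\le C_x\,\eta\epsilon.\tag{9}$$

**Step 2: Bound the divergence from $\nu$.** Let $\tilde O$ hide factors $C_x\log^N(1/\epsilon)$. On the set $\Omega=\{\phi\ge\eta^2\epsilon\}$, we have $|z|^2=O(\log(1/\epsilon))$ and $\epsilon^n/\phi\le\eta\epsilon$. So, uniformly on $\Omega$,
$$p/\phi=1+\tilde O(\epsilon),\qquad\nu/\phi=1+\tilde O(\epsilon),\qquad(p-\nu)/\phi=\eta s+\tilde O(\eta\epsilon).$$
Call $x$ *good* if $|x|\le\epsilon^{-\delta}$. We fix $\delta>0$ so small that the first two error terms are below $1/2$ for good $x$ and small $\epsilon$.

The divergence $\mathrm{KL}(p\Vert\nu)$ is the integral of $p\log(p/\nu)-p+\nu$. This integrand equals $(p-\nu)^2/(2\xi)$ for some $\xi$ between $p$ and $\nu$. For good $x$, its integral over $\Omega$ is thus at most $\frac12\eta^2\Vert s\Vert^2+\tilde O(\eta^2\epsilon)$.

Outside $\Omega$, use $p\le C_x$ and $\nu\ge\epsilon^{nD}\phi$. The integrand is then at most $\tilde O(1)(1+|z|^2)(p+\nu)$. By the expansions and Gaussian tail bounds, its integral there is $\tilde O(\eta^2\epsilon)$. Hence, for good $x$,
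$$\mathrm{KL}(p\Vert\nu)\le\tfrac12\eta^2\Vert s\Vert^2+\tilde O(\eta^2\epsilon).\tag{10}$$
For the other $x$, we use the product density $\phi$, for which $\mathrm{KL}(p\Vert\phi)\le C_x$. By Assumption 2, these $x$ contribute less than any power of $\epsilon$. This proves the upper bound for the empty graph.

**Step 3: Upper bound for any graph.** By acyclicity, an absorbed index is absorbed at exactly one node. Define
$$m_i=\sum_{\alpha\text{ absorbed at }i}\frac{k_\alpha}{\alpha!}H_{\alpha-e_i},\qquad R_i=F_i-\eta\,m_i(F).$$
Each $m_i$ depends only on the parents of $i$, and $\sum_iz_im_i=s^\parallel$. The map $F\mapsto R$ is a triangular polynomial bijection with Jacobian determinant one. Hence $R$ is regular.

For every polynomial $g$, Taylor's formula and Gaussian integration by parts give
$$\mathbb Eg(R)-\mathbb Eg(F)=-\eta\sum_i\langle\partial_ig,m_i\rangle+O(\eta\epsilon)=-\eta\langle g,s^\parallel\rangle+O(\eta\epsilon).\tag{11}$$
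By (7), passing from $F$ to $R$ sets the absorbed $k_\alpha$ to zero and leaves the others unchanged.

Apply Step 2 to $R$. A product density for $R$ pulls back to a member of $\mathcal M(G)$ for $F$, with the same divergence. This gives the upper bound $\frac12\eta^2\mathbb E_\mu\Vert s^\perp\Vert^2+o(\eta^2)$.

**Step 4: Lower bound.** By Fatou's lemma, it suffices to fix $x$ and prove
$$\liminf\eta^{-2}\,\mathrm{KL}(p\Vert Q)\ge\tfrac12\Vert s^\perp\Vert^2$$
along any sequence $\epsilon\to0$ with $Q=Q_\epsilon\in\mathcal M(G)$. We may assume that $\mathrm{KL}(p\Vert Q)=O(\eta^2)$. Squared Hellinger distance is at most the divergence, so (10) gives $\Vert\sqrt Q-\sqrt\nu\Vert_{L^2(dz)}=O(\eta)$.

For each $k\ge1$, approximate $H_k$ in $L^2(\phi)$ by a function $\chi_k$ of finite $C^2$ norm. We require $\int\chi_k\phi=0$, and also $\int\chi_k'\phi=\langle\chi_k,H_1\rangle=0$ when $k\ge2$. To achieve this, correct a $C_c^\infty$ approximation by small multiples of $1$ and $\sin$. Let $\psi_0$ be $s^\perp$ with every factor $H_k(z_j)$, $k\geq1$, replaced by $\chi_k(z_j)$.

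Since $\nu_j\to\phi$ in $L^1$, further corrections by $o(1)$ multiples of $1$ and $\sin$ make each factor satisfy the conditions of Lemma 2 for $\nu_j$. We obtain bounded functions $\psi_\epsilon\to\psi_0$ uniformly, with $\mathbb E_\nu\psi_\epsilon=0$. Then
$$\mathbb E_Q\psi_\epsilon=O(\eta^2),\qquad\mathbb E_p\psi_\epsilon=\eta\langle s,\psi_0\rangle+o(\eta),\qquad\mathbb E_Q\psi_\epsilon^2\to\Vert\psi_0\Vert^2 .$$
These follow from Lemma 2, from (9), and from $Q\to\phi$ in $L^1$, respectively. The variational inequality for the divergence now gives
$$\mathrm{KL}(p\Vert Q)\ge\eta\,\mathbb E_p\psi_\epsilon-\mathbb E_Q\big[e^{\eta\psi_\epsilon}-1\big]=\eta^2\Big(\langle s,\psi_0\rangle-\tfrac12\Vert\psi_0\Vert^2\Big)+o(\eta^2).$$
Letting $\psi_0\to s^\perp$ in $L^2(\phi)$ completes the proof. ∎

## C Short Sampling Intervals

The class $\mathcal M(G)$ is invariant under coordinatewise affine bijections. Hence $L_\Delta(G)$ is the infimum in Theorem 4 for $F=Z$ and $\epsilon=\sqrt\Delta$.

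### C.1 Cumulants of the increment

Put $A_k=\sigma_k^2$ and $\mathcal L=\sum_k(b_k\partial_k+\frac12A_k\partial_{kk})$. By Dynkin's formula, the Taylor series in $\Delta$ of the moments of $X_\Delta$ are generated by $e^{\Delta\mathcal L}e^{\theta\cdot x}$. Its formal logarithm $\sum_n\Delta^nu_n(x,\theta)$ therefore generates the Taylor series of the cumulants. The backward equation gives
$$u_0=\theta\cdot x,\qquad(n+1)u_{n+1}=\mathcal Lu_n+\frac12\sum_kA_k\sum_{l=0}^n\partial_ku_l\,\partial_ku_{n-l}.\tag{12}$$
Write $[\cdot]_m$ for the part of degree $m$ in $\theta$. The first terms are $u_1=b\cdot\theta+\frac12\sum_kA_k\theta_k^2$ and
$$[u_2]_2=\frac14\sum_l(\mathcal LA_l)\theta_l^2+\frac12\sum_{k,l}A_k(\partial_kb_l)\theta_k\theta_l,\qquad[u_2]_3=\frac14\sum_{k,l}A_k(\partial_kA_l)\theta_k\theta_l^2 .$$
By induction, $u_n$ has degree at most $n+1$ in $\theta$. After standardising, we get for $|\alpha|\ge2$ and $i\ne j$
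$$\kappa_\alpha(Z)=O(\epsilon^{|\alpha|-2}),\qquad\mathrm{Var}\,Z_i=1+O(\epsilon^2),\tag{13}$$
$$\kappa_{e_i+e_j}(Z)=\epsilon^2\rho_{ij}+O(\epsilon^4),\qquad\kappa_{e_j+2e_i}(Z)=\epsilon\,a_{ji}+O(\epsilon^3).\tag{14}$$
Third cumulants of three distinct coordinates are $O(\epsilon^3)$.

Now let $V=\emptyset$. Induction in (12) shows that $[u_n]_{n+1}$ is a sum of terms $\beta_{n,k}(x_k)\theta_k^{n+1}$. A mixed monomial of degree $m$ therefore occurs only in $u_n$ with $n\ge m$. Hence
$$\kappa_\alpha(Z)=O(\epsilon^{|\alpha|})\quad\text{for mixed }\alpha.\tag{15}$$
For the coskewness, (12) gives
$$3[u_3]_3=\mathcal L[u_2]_3+\sum_kA_k\theta_k\,\partial_k[u_2]_2+\frac12\sum_kA_kA_k'\,\theta_k^2\,(\partial_kb\cdot\theta).$$
The first term has no mixed monomials. The coefficient of $\theta_j\theta_i^2$ receives contributions from $k=j$ and $k=i$ in the second term, and from $k=i$ in the third. In that order, they are
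$$A_j\big(\tfrac14A_i'\partial_jb_i+\tfrac12A_i\partial_{ij}b_i\big),\qquad\tfrac12A_i\big(A_i'\partial_ib_j+A_i\partial_{ii}b_j+A_j\partial_{ij}b_i\big),\qquad\tfrac12A_iA_i'\partial_ib_j .$$
Since $A_i'=2A_i\ell_i$, their sum is $\frac12A_i\sigma_jc_{ji}$. Dividing by $3$, multiplying by $\alpha!=2$ and standardising yields
$$\kappa_{e_j+2e_i}(Z)=\epsilon^3c_{ji}/3+O(\epsilon^5).\tag{16}$$

### C.2 Proof of Theorem 2

**Instantaneous edges.** Apply Theorem 4 with $r=1$. By Appendix C.1, the only possibly non-zero coefficients are $k_{e_j+2e_i}=a_{ji}$. This index has $\alpha!=2$, and it is absorbed exactly when $i\to j$ is in $G$. This proves (4).

If $V$ is acyclic, then $V^\top$ is a DAG with loss $o(\Delta)$. There are finitely many graphs, so every optimal graph contains $V^\top$ for small $\Delta$.

**Lagged edges.** Let $j\to i$ be in $V$, and suppose that $G_1$ lacks $i\to j$. It suffices to rule out $L_\Delta(G,G_1)=o(\Delta)$ along a sequence. Suppose that this holds, and choose models $Q$ with loss $o(\epsilon^2)$. By (4), $G$ contains $i\to j$.

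Let $X_0\sim\mu$. Let $U$ consist of $X_0$ and the coordinates of $Y$ that precede $j$ in a topological order of $G$. Let $U^-$ be $U$ without $X_0^i$. Put $m_P=\mathbb E[\sin Z_j\mid U]$, and let $m_Q$ be the same conditional mean under $Q$. As $V$ is acyclic, $\sigma_j$ does not depend on $x_i$. Hence $m_Q$ is a function of $U^-$.

The chain rule and Pinsker's inequality give $\mathbb E(m_P-m_Q)^2=o(\epsilon^2)$. The same argument applies with $\nu$ in place of $Q$, using (10) on good histories and $|m_P|\le1$ on the others. Since $|\int\sin(v)\nu_j(v)dv|\le C_x\epsilon$, it gives $\mathbb Em_P^2=O(\epsilon^2)$. Thus $\mathbb Em_Q^2=O(\epsilon^2)$.

Consider the bounded function of $U$
$$S=a_{ji}(X_0)\big(\cos Z_i-e^{-1/2}\big).$$
Under $\nu$, the mean of $\sin z_j\,(\cos z_i-e^{-1/2})$ is at most $C_x\epsilon^2$ in absolute value. Among the terms of $s$, only $\frac12a_{ji}z_j(z_i^2-1)$ is not orthogonal to this function. So (9) gives
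$$\mathbb E[S\sin Z_j]=-\frac{2w_{ji}}{e}\,\epsilon+O(\epsilon^2).\tag{17}$$
On the other hand,
$$\mathbb E[S\sin Z_j]=\mathbb E[Sm_P]=\mathbb E\big[\mathbb E[S\mid U^-]\,m_Q\big]+o(\epsilon).$$
We show that $\mathbb E[S\mid U^-]\to0$ in $L^1$, and hence in $L^2$. The last display is then $o(\epsilon)$, contradicting (17).

Let $\pi_\epsilon(x,\xi)$ be the joint density of $X_0$ and $\xi=(Y-X_0)/\epsilon$. By (8), $\pi_\epsilon\to\pi_0$ in $L^1$, where $\xi$ given $x$ is $\mathcal N(0,\Sigma(x)^2)$ under $\pi_0$. Viewing $S$ as a function of $(x,\xi)$, we have $\int S\pi_0\,d\xi_i=0$. The variable $U^-$ is a function of $(X_0+\epsilon\xi_ie_i,\ \xi_{-i})$. Therefore
$$\mathbb E\big|\mathbb E[S\mid U^-]\big|\le\int\Big|\int(S\pi_\epsilon)(x-\epsilon\xi_ie_i,\xi)\,d\xi_i\Big|\,dx\,d\xi_{-i}.$$
The right side tends to zero, by $\pi_\epsilon\to\pi_0$ and the continuity of translations in $L^1$. ∎

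### C.3 Proof of Theorem 3 and Corollary 3.1

By (14) and (15), Theorem 4 applies with $r=2$. The only possibly non-zero coefficients are $k_{e_i+e_j}=\rho_{ij}$. This index is absorbed exactly when $i$ and $j$ are adjacent, which proves (5).

Let $G$ be complete, with order $\prec$, and put
$$R_i=Z_i-\epsilon^2\sum_{k\prec i}\rho_{ik}(x)Z_k .$$
This unit triangular map preserves $\mathcal M(G)$, because $G$ is complete. The family $R$ is regular, so we may compute the loss from $R$.

By multilinearity and (13), $\kappa_\alpha(R)=\kappa_\alpha(Z)+O(\epsilon^{|\alpha|})$ for $|\alpha|\geq2$. So (15) also holds for $R$. By (13) and (14), $\mathrm{Cov}(R_i,R_j)=O(\epsilon^4)$ for $i\ne j$. Theorem 4 therefore applies with $r=3$, and only indices of order three contribute.

The unabsorbed mixed indices of order three are $e_j+2e_i$ with $j\prec i$. Expand $\kappa(R_j,R_i,R_i)$ by multilinearity. A term with one substitution is an $O(\epsilon^2)$ multiple of $\kappa(Z_k,Z_i,Z_i)$ with $k\prec j$, or of $\kappa(Z_j,Z_k,Z_i)$. Both cumulants are mixed, so the term is $O(\epsilon^5)$. Terms with more substitutions are $O(\epsilon^5)$ by (13). Hence (16) gives $k_{e_j+2e_i}=c_{ji}/3$, which proves (6).

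For the corollary, let $j\to i$ be in $B$. Acyclicity gives $\partial_ib_j\equiv0$. So $\mathbb E_\mu c_{ji}^2=C^{\rm causal}$, $\mathbb E_\mu c_{ij}^2=C^{\rm reversed}$ and $\rho_{ij}\not\equiv0$. Pairs that are non-adjacent in $B$ contribute nothing to (6).

Let $G$ be optimal. Every complete DAG containing $G$ is then also optimal. For small $\Delta$, (6) forces it to contain $B$ in the first case and $B^\top$ in the second. By (5), the endpoints of each edge of $B$ are already adjacent in $G$. ∎

### C.4 Proof of Proposition 1

Define $R_i=(Z_i-\epsilon\,m_i(Z))/\tau_i(Z)$, where
$$m_i(z)=\frac12\sum_{k\in\mathrm{Pa}(i)}a_{ik}(z_k^2-1),\qquad\tau_i(z)=1+\frac12\sin\Big(\epsilon\sum_{j\in\mathrm{Pa}(i)}a_{ji}z_j\Big).$$
This triangular bijection has polynomially bounded derivatives, and its Jacobian determinant is at least $(2/3)^D$. Its $\epsilon$-derivatives at zero are polynomials. Hence $R$ is regular.

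To first order, $R_i=Z_i-\epsilon v_i(Z)$, with $v_i=m_i+\frac12z_i\sum_{j\in\mathrm{Pa}(i)}a_{ji}z_j$. The adjacency assumption gives
$$\sum_i(z_iv_i-\partial_iv_i)=\frac12\sum_{i\ne j}a_{ji}z_j(z_i^2-1)=s .$$
As in (11), all mixed cumulants of $R$ are then $O(\epsilon^2)$. They are smooth in $\epsilon$, so Theorem 4 applies to $R$ with $r=2$ and the empty graph. It provides product densities with integrated divergence $O(\epsilon^4)$. Their pull-backs belong to the location-scale model of $G$. ∎
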